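# The Cost of Conditioning: Exact Error and Optimal Size of Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditioning operator sends a joint density of $(X,Y)\in\mathbb R^m\times\mathbb R^r$ to the density of $X$ given $Y$. Tsimpos, Calvello, Belhadji, and Nelsen proved that neural operators approximate it on compact sets of densities with marginals bounded below by $\delta>0$. Their theorem gives no bound on the size of the network. This paper determines the cost of the approximation. For bounded densities with marginals in a given compact set, we prove an exact formula for the best error at every rank. On Hölder classes of order $s$, we show that order $(\delta^{1+m/(m+s)}\varepsilon)^{-r/s}$ parameters are necessary and sufficient for accuracy $\varepsilon$, with no logarithmic gap. We also prove matching bounds for in-context conditioning and for marginals that may vanish. Finally, three layers of continuum attention with $O(r)$ nonzero weights reach every accuracy.

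## 1 Introduction

Amortized inference replaces many separate conditioning problems by one trained model. At the level of densities, this model must approximate the nonlinear operator

$$\mathcal G^\star:\rho\mapsto \frac{\rho(x,y)}{\int\rho(x',y)\,dx'}.$$

Tsimpos et al. [1] showed that neural operators can do so uniformly on compact sets. They prove that $\mathcal G^\star$ is continuous and then apply the universality theorem of [2]. That route compresses the whole joint density into finitely many numbers, and it does not say how many are needed.

A neural operator can also pass the value $\rho(x,y)$ directly to its output, so only the denominator has to be compressed. We show that this strategy is optimal: *the cost of conditioning is the cost of measuring the marginal*.

**Contributions.**

- **Exact error.** Over all bounded densities with marginals in a given compact set, the best error at rank $M$ equals an explicit constant times a width of that set (Theorem 3.2). The joint densities need not form a compact set. Equicontinuity of the marginals is necessary and sufficient.
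- **Optimal size.** On the Hölder classes of [1] and their analogues of every order, we prove matching upper and lower bounds, jointly in $\varepsilon$ and $\delta$ (Theorems 3.4 and 3.5). The exponent of $1/\varepsilon$ is $r/s$ for kernel conditioning and $m/s$ for in-context conditioning.
- **Vanishing marginals.** If the error is averaged over the observation, no lower bound on the marginal is needed, and the optimal size is of order $\varepsilon^{-r/s}$ (Theorem 3.6).
- **A fixed architecture.** With attention, the number of weights can be independent of the accuracy and of the class of densities (Theorem 3.7).

**Significance and related work.** To our knowledge, these are the first matching complexity bounds for neural operator approximation of conditioning. They draw on several earlier ideas.

*Operator learning.* The closest result is [1]. Related universality theorems for maps between measures appear in [3, 4]. General Lipschitz operators can require exponentially large networks of standard types [5], whereas holomorphic operators admit algebraic rates with encoder–decoder architectures [6]. See [7] for a survey and [8] for bounds through widths of compact sets. Encoder–decoder constructions cannot attain our rate, since Theorem 3.4 shows that they need the exponent $(m+r)/s$. A separation between Fourier neural operators and linear decoders for discontinuous PDE solutions was proved in [9].

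*Widths and network constructions.* Lower bounds through the Borsuk–Ulam theorem follow DeVore, Howard, and Micchelli [10], and we use the odd map of Hobby and Rice [11]. Our width is a diameter of adaptive linear information in the sense of [12]. We connect it to neural operators by an oscillation argument familiar from the theory of Young measures. The upper bounds use ReLU arithmetic [13, 14] and the spike functions and subgrids of [15].

*Attention.* We use the continuum attention of [16]. Attention is known to implement Gaussian kernel smoothing [17] and to approximate functions by acting as an argmax [18]. Theorem 3.7 combines these two mechanisms.

**Organization.** Section 2 fixes the operators and the classes of densities. Section 3 states the theorems, Section 4 states the lemmas behind them, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Formulation

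Let $D\subset\mathbb R^m$ and $E\subset\mathbb R^r$ be closures of bounded Lipschitz domains. After dilations, we assume $|D|=|E|=1$. Write $\Omega=D\times E$ and $z=(x,y)$. An unlabeled norm is the supremum norm.

### 2.1 The conditioning operators

Let $\mathcal X$ be the set of continuous probability densities on $\Omega$. For $\rho\in\mathcal X$, put

$$m_\rho(y)=\int_D\rho(x,y)\,dx,\qquad \kappa_\rho(x,y)=\frac{\rho(x,y)}{m_\rho(y)}\quad\text{where }m_\rho(y)>0.$$

Let $\mathcal X_\delta=\{\rho\in\mathcal X: m_\rho\ge\delta\}$. For $\delta>0$, the *kernel* and *in-context* conditioning operators on $\mathcal X_\delta$ are

$$\mathcal G^\star(\rho)=\kappa_\rho\in C(\Omega),\qquad \Psi^\star(\rho,y)=\kappa_\rho(\cdot,y)\in C(D).$$

### 2.2 Classes of densities

Let $\mathcal A$ be a nonempty set of continuous probability densities $\mu$ on $E$ with $0<\delta\le\mu\le R$. Define

$$K_R(\mathcal A)=\{\rho\in\mathcal X:\ \rho\le R,\ m_\rho\in\mathcal A\}.$$

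Members of this class can oscillate arbitrarily fast. Every compact subset of $\mathcal X_\delta$ lies in some $K_R(\mathcal A)$ with $\mathcal A$ compact.

For $s>0$, let $\underline s=\lceil s\rceil-1$. The $C^s$ norm on Euclidean space is the maximum of the supremum norms of the derivatives of order at most $\underline s$ and the $(s-\underline s)$-Hölder seminorms of those of order $\underline s$. Let $\mathcal H^s_R(U)$ consist of the restrictions to $U$ of functions with $C^s$ norm at most $R$. Set

$$\mathcal S_\delta=\mathcal X_\delta\cap\mathcal H^s_R(\Omega),\qquad \delta\ge0.$$

For $s\le1$ and $\delta>0$, this is the Hölder class of [1], by McShane's extension theorem.

## 3 Main results

### 3.1 Neural operators

We use the architecture of [1, 2], with the matrices inside the pairings absorbed into the encoding functions. The activation $\sigma$ is continuous and not a polynomial.

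**Definition 3.1 (Neural operator, rank, size).** A *neural operator* (NO) is a map $\Psi(\rho)(z)=\mathsf Q(z,v_L(z))$, where $v_0(z)=\mathsf R(z,\rho(z))$ and

$$v_\ell(z)=\sigma\Big(W_\ell v_{\ell-1}(z)+b_\ell+\sum_{j=1}^{M_\ell}\langle v_{\ell-1},\psi_{\ell j}\rangle_{L^2}\,\phi_{\ell j}(z)\Big).$$

Here $\mathsf R,\mathsf Q$ are neural networks and $\psi_{\ell j},\phi_{\ell j}$ are continuous vector-valued functions. The *rank* is $\sum_\ell M_\ell$.

The NO is *averaging* if all $\psi_{\ell j},\phi_{\ell j}$ are constant vectors. Its *size* is then the number of nonzero entries in these vectors and in all weights and biases, including those of $\mathsf R$ and $\mathsf Q$.

The NO is an *encoder–decoder* if $W_L=0$ and the $\phi_{Lj}$ are constant, so that $v_L$ is constant in $z$. An *augmented NO* is an encoder–decoder that receives the query $y$ as extra constant input channels and returns $x\mapsto\mathsf Q(x,v_L)$ on $D$.

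This form of augmented NO is the one produced by the proof of the in-context theorem in [1]. A Fourier neural operator with $L$ layers, $d_c$ channels, and $n$ real modes has rank at most $Ld_cn$. After vanishing terms are deleted, the rank of an averaging NO is at most its size.

### 3.2 The exact approximation error

For $K\subset\mathcal X_\delta$, define

$$\mathcal E_M(K)=\inf_{\operatorname{rank}\Psi\le M}\ \sup_{\rho\in K}\|\mathcal G^\star(\rho)-\Psi(\rho)\|.$$

Depth and width are unrestricted. We compare this error with a quantity that involves neither networks nor the variable $x$.

A *measurement scheme* of length $M$ is a map $N:C(E)\to\mathbb R^M$ of the form

$$N_j\mu=\int_E\mu(y)\,k_j(y,N_1\mu,\dots,N_{j-1}\mu)\,dy,\qquad k_j\in C(E\times\mathbb R^{j-1}).$$

Thus each measurement is linear, and its choice may depend on the earlier results. Put

$$w_M(\mathcal A)=\inf_N\ \sup\big\{\|1/\mu-1/\nu\|:\ \mu,\nu\in\mathcal A,\ N\mu=N\nu\big\}.$$

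**Theorem 3.2 (Exact error for $\mathcal G^\star$).** *Let $\mathcal A$ be as in Section 2.2.*

1. *If $\mathcal A$ is compact in $C(E)$, then for every $M\ge1$,*
$$\mathcal E_M\big(K_R(\mathcal A)\big)=\frac R2\,w_M(\mathcal A).$$
2. *The errors $\mathcal E_M(K_R(\mathcal A))$ tend to zero if and only if $\mathcal A$ is equicontinuous. If $\omega$ is a common nondecreasing modulus of continuity for $\mathcal A$, then*
$$\mathcal E_M\big(K_R(\mathcal A)\big)\le R\,\delta^{-2}\,\omega\big(C_EM^{-1/r}\big).$$

Part 2 contains the kernel approximation theorem of [1], adds a rate, and drops compactness of the joint densities. Part 1 also identifies cases in which the rank need not grow.

**Corollary 3.3 (Parametric marginals).** *If $\mathcal A\subset C(E)$ is a Lipschitz image of a compact subset of $\mathbb R^p$, then $\mathcal E_{2p+1}(K_R(\mathcal A))=0$.*

For example, one fixed rank gives every accuracy on a compact family of nondegenerate Gaussian mixtures with a fixed number of components, truncated to $\Omega$ and renormalized.

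### 3.3 Optimal size on Hölder classes

We say that an approximation task has *cost* $\Theta(n)$ if both of the following hold:

- every NO that solves it, with any continuous activation, has rank at least $cn$;
- some averaging ReLU NO of size at most $Cn$ solves it.

The least rank and the least size are then both of order $n$.

In Theorems 3.4–3.6, we fix $s>0$ and $R\ge R_0(D,E,s)$, and take $0<\delta\le\frac12$ and $0<\varepsilon\le\varepsilon_0$. The positive constants $c,C,\varepsilon_0$ depend only on $D,E,s,R$. The threshold $R_0$ ensures that the Hölder ball contains densities with very small marginals. The upper bounds hold for all $R\ge1$ and $\delta,\varepsilon\in(0,1]$.

**Theorem 3.4 (Cost of $\mathcal G^\star$).** *Let $\theta=m/(m+s)$. The task*

$$\sup_{\rho\in\mathcal S_\delta}\|\mathcal G^\star(\rho)-\Psi(\rho)\|\le\varepsilon$$

*has cost $\Theta\big((\delta^{1+\theta}\varepsilon)^{-r/s}\big)$. Every encoder–decoder that solves it has rank at least $c(\delta\varepsilon)^{-(m+r)/s}$.*

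The state dimension $m$ does not enter the optimal exponent of $\varepsilon$. The sharp sensitivity to small marginals is $\delta^{-1-\theta}$, in place of the factor $\delta^{-2}$ in the stability estimates of [1].

**Theorem 3.5 (Cost of $\Psi^\star$).** *Among augmented NOs, the task*

$$\sup_{(\rho,y)\in\mathcal S_\delta\times E}\|\Psi^\star(\rho,y)-\widetilde\Psi(\rho,y)\|\le\varepsilon$$

*has cost $\Theta\big((\delta\varepsilon)^{-m/s}\big)$.*

The two formulations therefore pay for different variables. The kernel operator must encode a function of $y$, and the in-context operator must encode a function of $x$.

### 3.4 Vanishing marginals

Since $\mathcal S_0$ contains every $\mathcal S_\delta$, Theorem 3.4 rules out uniform approximation on $\mathcal S_0$. We therefore average over the observation:

$$\mathcal L(\rho,\hat\kappa)=\mathbb E_{Y\sim m_\rho}\|\kappa_\rho(\cdot,Y)-\hat\kappa(\cdot,Y)\|_{L^1(D)}=\int_\Omega|\rho-m_\rho\hat\kappa|.$$

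**Theorem 3.6 (No lower bound on the marginal).** *The task $\sup_{\rho\in\mathcal S_0}\mathcal L(\rho,\Psi(\rho))\le\varepsilon$ has cost $\Theta(\varepsilon^{-r/s})$.*

### 3.5 Attention

A continuum attention head [16] maps $v$ to

$$z\mapsto\frac{\int_\Omega e^{\langle W_Qv(z),W_Kv(z')\rangle}\,W_Vv(z')\,dz'}{\int_\Omega e^{\langle W_Qv(z),W_Kv(z')\rangle}\,dz'}.$$

An *attention operator* consists of an affine lifting of $(z,\rho(z))$, layers that add a sum of heads to their input, and an affine projection. It has no activation function and no layer normalization. Such operators fall outside Definition 3.1.

**Theorem 3.7 (One architecture for every accuracy).** *Let $0<\delta\le1\le R$ and $0<\eta\le1$. There is an attention operator $\Psi$ with three layers, $r+2$ heads in total, $2r+4$ channels, and $O(r)$ nonzero weights such that*

$$\|\mathcal G^\star(\rho)-\Psi(\rho)\|\le R\,\delta^{-2}\big(\omega_\rho(\eta)+C_ER\eta\big)$$

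*for every $\rho\in\mathcal X_\delta$ with $\rho\le R$. Here $\omega_\rho$ is the modulus of continuity of $m_\rho$. The weights are bounded by a polynomial in $R/(\delta\eta)$ that depends only on $E$.*

On $\mathcal S_\delta$, attention thus reaches accuracy $\varepsilon$ with a fixed number of polynomially bounded weights. A Fourier neural operator needs rank at least $c\varepsilon^{-r/s}$ for the same task.

## 4 Reduction to the marginal

### 4.1 The information available at finite rank

The lower bounds start from a description of how the output depends on the input.

**Lemma 4.1 (Normal form).** *For every NO of rank $M$, there are continuous functions $F,g_1,\dots,g_M$ such that*

$$\Psi(\rho)(z)=F\big(z,\rho(z),a(\rho)\big),\qquad a_j(\rho)=\int_\Omega g_j\big(z,\rho(z),a_1(\rho),\dots,a_{j-1}(\rho)\big)\,dz.$$

*The map $a:C(\Omega)\to\mathbb R^M$ is continuous. For an encoder–decoder, or an augmented NO at a fixed query, $a(\rho)$ alone determines the output function.*

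The features $a_j$ are nonlinear in $\rho$. However, every function is affine on the two-point set $\{0,R\}$. Inputs that oscillate between these two values therefore reduce the features to linear measurements.

**Lemma 4.2 (Linearization by oscillation).** *For every NO $\Psi$ of rank $M$, there are a measurement scheme $N$ of length $M$ and $f\in C(E\times\mathbb R^M)$ such that*

$$\sup_{\mu\in\mathcal A}\|R/\mu-f(\cdot,N\mu)\|\le\sup_{\rho\in K_R(\mathcal A)}\|\mathcal G^\star(\rho)-\Psi(\rho)\|.$$

Hölder classes exclude such oscillations, so there we use topology instead.

**Lemma 4.3 (Antipodal inputs).** *If $a:[-1,1]^{2M+1}\to\mathbb R^M$ is continuous, then $a(t)=a(-t)$ for some $t$ with at least $M+1$ coordinates in $\{-1,1\}$.*

### 4.2 Recovering a marginal

The upper bounds rest on two lemmas. The first is an interpolation inequality of Gagliardo–Nirenberg type.

**Lemma 4.4 (Height of a conditional).** *For $\delta>0$ and $\rho\in\mathcal S_\delta$, we have $\kappa_\rho\le C\delta^{-\theta}$.*

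The second recovers a marginal using a bounded number of weights per grid cell. All cells share one copy of the multiplication network, which avoids a logarithmic factor.

**Lemma 4.5 (Marginalization at linear size).** *Let $(U,V)$ be $(D,E)$ or $(E,D)$, let $d=\dim U$, and fix $\lambda\ge1$. For $0<h\le h_0$, there are ReLU networks*

$$\mathsf{Enc}:\mathbb R^{d+1}\to\mathbb R^J,\qquad \mathsf{Dec}:\mathbb R^{d+J}\to\mathbb R,$$

*with $J$ and both sizes at most $Ch^{-d}$, that have the following property. Suppose that $f\in C(U\times V)$ and $g\in\mathcal H^s_R(U)$ satisfy $\|f\|\le h^{-\lambda}$ and $\|\int_Vf(\cdot,v)\,dv-g\|\le h^s$. Then*

$$\|\mathsf{Dec}(\cdot,\hat c)-g\|_{C(U)}\le Ch^s,\qquad\text{where }\ \hat c=\int_{U\times V}\mathsf{Enc}\big(u,f(u,v)\big)\,du\,dv.$$

*The constants $C,h_0$ depend only on $D,E,s,R,\lambda$.*

## 5 Discussion

For finite-rank neural operators, the difficulty of kernel conditioning is governed by the set of marginals. Depth and width cannot remove the exponent $r/s$, but attention removes it from the parameter count. These results concern representation with exact integrals on bounded domains. They do not bound the cost of quadrature or training.

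**Open questions** include:

1. *Unbounded domains.* What are the sharp rates under tail conditions, in the whole-space setting of [1]?
2. *Sample access.* How do rank and sample size trade off when $\rho$ is known only through samples?
3. *Optimization.* Does training find networks that use their nonlocal channels only for the marginal?

## References

[1] P. Tsimpos, E. Calvello, A. Belhadji, N. H. Nelsen. One operator for many densities: Amortized approximation of conditioning by neural operators. arXiv:2605.06873, 2026.

[2] S. Lanthaler, Z. Li, A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. *Constr. Approx.* 62, 2025.

[3] T. Furuya, N. H. Nelsen, F. Cole. Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483, 2026.

[4] D. Fraiman. On the expressive power of transformers for contextual relations. arXiv:2603.25860, 2026.

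[5] S. Lanthaler, A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

[6] L. Herrmann, C. Schwab, J. Zech. Neural and spectral operator surrogates: Unified construction and expression rate bounds. *Adv. Comput. Math.* 50, 2024.

[7] C. Schwab, J. Westermann, J. Zech. Operator surrogates. arXiv:2610.18210, 2026.

[8] R. Liu, J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.

[9] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[10] C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

[11] J. F. Traub, G. W. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[12] E. Novak, H. Woźniakowski. *Tractability of Multivariate Problems, Volume I: Linear Information*. EMS, 2008.

[13] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

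[14] M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.

[15] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

[16] E. Calvello, N. B. Kovachki, M. E. Levine, A. M. Stuart. Continuum attention for neural operators. *J. Mach. Learn. Res.* 26, 2025.

[17] G. Goel, P. Bartlett. Can a transformer represent a Kalman filter? arXiv:2312.06937, 2023.

[18] J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.

[19] M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[20] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.

*Citation note for Section 1.* DeVore–Howard–Micchelli is entry [9] and Hobby–Rice is entry [10]. The separation for discontinuous PDE solutions is due to S. Lanthaler, R. Molinaro, P. Hadorn, and S. Mishra, Nonlinear reconstruction for operator learning of PDEs with discontinuities, *ICLR*, 2023.

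## Appendix A. Notation and standard results

Write $t_+=\max(t,0)$. Constants $c,C$ may change from line to line. They never depend on $\delta,\varepsilon,h,M$, or the input density. We use four standard facts.

**(F1) Interior balls.** There is $c_0>0$ such that, for $U\in\{D,E\}$, $u\in U$, and $0<h\le1$, the set $U\cap B(u,h)$ contains a ball of radius $c_0h$. This follows from the cone condition for Lipschitz domains.

**(F2) Universality [19].** Networks with one hidden layer and a continuous nonpolynomial activation approximate every continuous map uniformly on compact subsets of Euclidean space.

**(F3) ReLU arithmetic [13; 14, Theorem 1.1].** Fix $\lambda>0$ and a polynomial $P$. For $0<h\le\frac12$, ReLU networks of size $O(\log^C(1/h))$ approximate each of the following within $h^\lambda$:

- $P$ on the cube where all variables have modulus at most $h^{-\lambda}$;
- $(a,b)\mapsto a/b$ for $|a|\le h^{-\lambda}$ and $h^\lambda\le b\le h^{-\lambda}$.

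This is the cited theorem after affine rescaling. That theorem counts nodes in a network with skip connections. Passing to nonzero weights in a layered network changes only the power of the logarithm.

**(F4) Borsuk–Ulam.** Every continuous map $S^M\to\mathbb R^M$ takes equal values at some pair of antipodal points.

The identity $t=t_+-(-t)_+$ carries a scalar through a ReLU layer with $O(1)$ weights. It also shows that a composition of boundedly many networks has size at most a constant times the sum of their sizes.

## Appendix B. Proofs for Section 3: Main results

### B.1 The exact approximation error

**Proof of Theorem 3.2.**

*Step 1: the lower bound in part 1.* Suppose that an NO of rank at most $M$ has error $e$ on $K_R(\mathcal A)$. Take $N$ and $f$ from Lemma 4.2, adding zero measurements if necessary. If $\mu,\nu\in\mathcal A$ and $N\mu=N\nu$, then $R/\mu$ and $R/\nu$ lie within $e$ of the same function. Hence $Rw_M(\mathcal A)\le2e$.

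*Step 2: a continuous decoder.* Fix a scheme $N$, let $\Delta$ be the corresponding supremum in the definition of $w_M$, and let $\varepsilon>0$. Since $N$ is continuous and $\mathcal A$ is compact, there is $\eta>0$ such that

$$\mu,\nu\in\mathcal A,\quad |N\mu-N\nu|\le2\eta\quad\Longrightarrow\quad\|1/\mu-1/\nu\|\le\Delta+\varepsilon.$$

Cover $N(\mathcal A)$ by finitely many open balls $B_i$ of radius $\eta$, each meeting it. Choose continuous $\chi_i\ge0$ that vanish outside $B_i$ and sum to one on $N(\mathcal A)$.

Let $f_i(y)$ be the midpoint of the infimum and supremum of $\{1/\mu(y):\mu\in\mathcal A,\ N\mu\in B_i\}$. The functions $1/\mu$ are equicontinuous, so $f_i$ is continuous. Put $f(y,a)=\sum_i\chi_i(a)f_i(y)$. Then $\|f(\cdot,N\mu)-1/\mu\|\le(\Delta+\varepsilon)/2$ on $\mathcal A$, and so

$$|\rho(z)f(y,Nm_\rho)-\kappa_\rho(z)|\le\frac R2(\Delta+\varepsilon)\qquad\text{for }\rho\in K_R(\mathcal A).\tag{1}$$

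*Step 3: realization at rank $M$.* Start from the channels $(z,\rho(z))$. At stage $j=1,\dots,M$, apply the pointwise map

$$(z,u,a_1,\dots,a_{j-1})\mapsto\big(z,u,a_1,\dots,a_{j-1},\,u\,k_j(y,a_1,\dots,a_{j-1})\big),$$

and replace the last channel by its integral over $\Omega$. This integral is $N_jm_\rho$. Finish with the pointwise map $(z,u,a)\mapsto uf(y,a)$.

For $0\le\rho\le R$, all channel values stay in fixed compact sets. By (F2), approximate each of the $M+1$ pointwise maps by a network with one hidden layer, on a compact neighborhood of the relevant set. The exact maps are uniformly continuous there, and integration does not increase the supremum norm. By induction over the stages, the resulting operator is as close as we wish to $\rho\,f(\cdot,Nm_\rho)$, uniformly over $0\le\rho\le R$.

Between consecutive activations there are two affine maps and the integration of one scalar channel. Together they form one layer of Definition 3.1 with $M_\ell=1$. The total rank is $M$. Letting $\varepsilon\to0$ in (1) and taking the infimum over $N$ proves part 1.

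*Step 4: part 2.* Suppose that $\mathcal A$ has a common modulus $\omega$. Its closure is compact and has the same modulus and bounds, so we may assume that $\mathcal A$ is compact. Choose an $h$-net $y_1,\dots,y_M$ of $E$ with $2h\le C_EM^{-1/r}$. Let $k_j$ be a continuous probability density on $E$ supported in $B(y_j,h)$.

If $|y-y_j|\le h$, then $|\mu(y)-\int\mu k_j|\le\omega(2h)$. Two marginals with equal measurements thus differ by at most $2\omega(2h)$. Hence $w_M(\mathcal A)\le2\delta^{-2}\omega(2h)$, and part 1 gives the stated bound.

Conversely, suppose that the errors tend to zero, and let $\varepsilon>0$. Lemma 4.2 gives $N$ and $f$ with $\|R/\mu-f(\cdot,N\mu)\|\le\varepsilon$ on $\mathcal A$. The set $N(\mathcal A)$ is bounded, so the functions $f(\cdot,N\mu)$ are equicontinuous. Since $\varepsilon$ is arbitrary, the functions $1/\mu$ are equicontinuous. Finally, $|\mu(y)-\mu(y')|\le R^2|1/\mu(y)-1/\mu(y')|$. ∎

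**Proof of Corollary 3.3.** We use the random projection argument of [20]. Let $(e_n)$ be dense in the unit ball of $C(E)$, and let $M=2p+1$. Take independent copies $k_1,\dots,k_M$ of $\sum_n2^{-n}\xi_ne_n$, where the $\xi_n$ are independent standard Gaussians. The series converges uniformly almost surely. Put $Ng=(\int gk_j)_{j\le M}$. For $g\ne0$, its coordinates are independent Gaussians whose variance is positive and continuous in $g$.

Fix $l\in\mathbb N$. The set

$$Z_l=\{\mu-\nu:\ \mu,\nu\in\mathcal A,\ \|\mu-\nu\|\ge1/l\}$$

is compact, so the variance is bounded below on it. It contains an $\eta$-net with $O(\eta^{-2p})$ elements.

If $\max_j\|k_j\|\le l$ and $N$ vanishes somewhere on $Z_l$, then $|Ng|_\infty\le l\eta$ at some net point $g$. This event has probability $O(\eta^{M-2p})$, which tends to zero with $\eta$. A union over $l$ shows that $N$ is almost surely injective on $\mathcal A$. Thus $w_M(\mathcal A)=0$, and Theorem 3.2 applies. ∎

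### B.2 Upper bounds in Theorems 3.4–3.6

**Kernel conditioning.** If $\rho\in\mathcal S_0$, then $m_\rho\in\mathcal H^s_R(E)$. Apply Lemma 4.5 with $U=E$, $f=\rho$, and $g=m_\rho$. The lifting layer computes $(\rho(z),\mathsf{Enc}(y,\rho(z)))$. One hidden layer keeps the first channel and integrates the others, storing positive and negative parts. With $O(h^{-r})$ weights in total, the projection network then has access to $\rho(z)$ and to a function $\hat m(y)$ with

$$\|\hat m-m_\rho\|\le C_1h^s.\tag{2}$$

For $\rho\in\mathcal S_\delta$, clip $\hat m$ to $[\delta,R]$. This preserves (2). By Lemma 4.4,

$$\Big|\frac\rho{\hat m}-\kappa_\rho\Big|=\kappa_\rho\frac{|m_\rho-\hat m|}{\hat m}\le C\delta^{-1-\theta}h^s.$$

Choose $h^s=c\,\delta^{1+\theta}\varepsilon$ with $c$ small. Then $\delta\ge h^s$, so (F3) performs the division within $h^s$ using $O(\log^C(1/h))$ weights. The total error is at most $\varepsilon$, and the size is $O(h^{-r})$. This is the upper bound in Theorem 3.4.

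**In-context conditioning.** Let $h^s=c\,\delta\varepsilon$ with $c$ small, and let $\eta=h^{2\max(s,1)}$. Then $\rho\in\mathcal S_\delta$ varies by $O(h^{2s})$ over distances at most $\eta$. Define

$$k(y,y')=c_r\,\eta^{-r}\big(1-|y-y'|_1/\eta\big)_+,$$

where $c_r$ makes the integral over $y'\in\mathbb R^r$ equal to one. This is a ReLU network of bounded size. By (F1), $Z(y)=\int_Ek(y,y')\,dy'$ lies in $[c_1,1]$ for some $c_1>0$.

By (F3), a network of polylogarithmic size computes, from $(y,y',\rho(x',y'))$, a value $f(x',y')$ within $h^{2s}$ of $\rho(x',y')k(y,y')$. It satisfies $\|f\|\le h^{-\lambda}$ for a fixed $\lambda$, and

$$\int_Ef(x,y')\,dy'=Z(y)\rho(x,y)+O(h^{2s}),\qquad a_0:=\int_\Omega f=Z(y)m_\rho(y)+O(h^{2s}).$$

Apply Lemma 4.5 with $U=D$ and $g=Z(y)\rho(\cdot,y)$. The lifting layer computes $(f,\mathsf{Enc}(x',f))$, and a hidden layer with $W=0$ integrates all channels. The projection network obtains $a_0\ge c_1\delta/2$ and $\hat g=g+O(h^s)$. Therefore

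$$\|\hat g/a_0-\kappa_\rho(\cdot,y)\|\le C\big(h^s/\delta+h^{2s}/\delta^2\big)\le\varepsilon/2.$$

Division by (F3) adds an error of at most $\varepsilon/2$. The size is $O(h^{-m})$, as required in Theorem 3.5.

**Vanishing marginals.** For $\rho\in\mathcal S_0$, use (2) without clipping. Put $\eta=C_1h^s$ and $\tilde m=\hat m+2\eta$, so that $m_\rho+\eta\le\tilde m\le m_\rho+3\eta$. Then

$$\mathcal L(\rho,\rho/\tilde m)=\int_E\frac{m_\rho}{\tilde m}\,(\tilde m-m_\rho)\le3\eta.$$

Since $\tilde m\ge\eta$, (F3) performs the division within $h^s$. This adds at most $h^s$ to the loss. Taking $h^s=c\varepsilon$ gives the upper bound in Theorem 3.6. ∎

### B.3 Lower bounds in Theorems 3.4–3.6

Let the NO have rank $M$, and put $n=2M+1$. Fix a closed cube $E_0$ in the interior of $E$, and a smooth probability density $q$ compactly supported in $\operatorname{int}E\setminus E_0$.

In any fixed cube of dimension $d$, we can place $n$ disjointly supported functions $\zeta_j=\zeta((\cdot-u_j)/h)$ with $h\le1$ and $h\asymp n^{-1/d}$. Here $\zeta$ is a fixed smooth, compactly supported function with $|\zeta|\le1=\zeta(0)$, whose integral in its first variable vanishes. For $t\in[-1,1]^n$, set

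$$\zeta_t=\sum_jt_j\zeta_j,\qquad \tau=\min(\delta/2,h^s).$$

By scaling and disjointness of the supports, $\|\tau\zeta_t\|_{C^s}\le C$.

**Kernel conditioning.** Place the bumps in $E_0$, so that $d=r$. Choose two disjoint closed balls of equal radius in $D$, with centers $x^1$ and $x^2$. Let $b$ be a smooth probability density supported in the ball of that radius about the origin, with $b(0)>0$. Define probability densities on $D$ by

$$p_1(x)=\delta^{-\theta}\,b\big((x-x^1)/\delta^{1/(m+s)}\big),\qquad p_2(x)=b(x-x^2).$$

Their supports are disjoint. Since $\delta^{1-\theta}=(\delta^{1/(m+s)})^s$, we have $\|\delta p_1\|_{C^s}\le\|b\|_{C^s}$. Put

$$\rho_t(x,y)=\delta p_1(x)+p_2(x)\Big[\frac\delta2+\tau\zeta_t(y)+\Big(1-\frac{3\delta}2\Big)q(y)\Big].$$

This function is nonnegative, integrates to one, and has marginal at least $\delta$. Its $C^s$ norm is bounded by a constant $R_0(D,E,s)$. Hence $\rho_t\in\mathcal S_\delta$. On $E_0$, its marginal equals $3\delta/2+\tau\zeta_t$.

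Lemmas 4.1 and 4.3 give $t$ with $a(\rho_t)=a(\rho_{-t})$ and with at least $M+1$ coordinates of modulus one. On $\operatorname{supp}p_1\times E_0$, the inputs $\rho_t$ and $\rho_{-t}$ also have equal point values. By Lemma 4.1, the two outputs agree there. On the same set, the targets satisfy

$$|\kappa_{\rho_t}-\kappa_{\rho_{-t}}|=\frac{2\delta\tau\,p_1|\zeta_t|}{9\delta^2/4-\tau^2\zeta_t^2}\ge\frac{8\tau}{9\delta}\,p_1(x)|\zeta_t(y)|.\tag{3}$$

Evaluate (3) at $(x^1,u_j)$ for an index with $|t_j|=1$. The error on one of the two inputs is at least

$$c\,\delta^{-\theta}\min\big\{1,\ \delta^{-1}(M+1)^{-s/r}\big\}.$$

If this is at most $\varepsilon\le\varepsilon_0<c$, the minimum must be its second term. Thus $M+1\ge c'(\delta^{1+\theta}\varepsilon)^{-r/s}$. For small $\varepsilon_0$ the right side is at least two, so $M$ is at least half of it. This proves the main lower bound in Theorem 3.4. Below, error bounds are converted to rank bounds in the same way.

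**Vanishing marginals.** Use the same pair with $\delta=\frac12$. Both marginals are at least $\frac12$. Integrating (3) gives

$$\mathcal L(\rho_t,\Psi(\rho_t))+\mathcal L(\rho_{-t},\Psi(\rho_{-t}))\ge c\,\tau(M+1)h^r\ge c'(M+1)^{-s/r}.$$

This proves the lower bound in Theorem 3.6.

**In-context conditioning and encoder–decoders.** Now take

$$\rho_t=\delta+(1-\delta)q(y)+\tau\zeta_t.$$

For an augmented NO, place the bumps in a cube of $D$, so that $d=m$, and fix a query in $E_0$. For an encoder–decoder, place them in a cube of $D\times E_0$, so that $d=m+r$.

In both cases $\int_D\zeta_t\,dx=0$. After enlarging $R_0$, we have $\rho_t\in\mathcal S_\delta$, and $\kappa_{\rho_t}=1+\tau\zeta_t/\delta$ on $D\times E_0$. Lemmas 4.1 and 4.3 give $t$ with $|t|_\infty=1$ for which $\rho_t$ and $\rho_{-t}$ produce the same output function. One of the errors is therefore at least

$$\tau/\delta\ge c\min\{1,\ \delta^{-1}(M+1)^{-s/d}\}.$$

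This proves the remaining claims of Theorems 3.4 and 3.5. ∎

### B.4 Attention

**Proof of Theorem 3.7.** In this proof, constants depend only on $E$. The lifting can translate $y$, so we may assume that $E$ contains $\{te_1:0\le t\le b\}$ for some $b>0$. The channels are $1$, $y$, $\rho(z)$, and $r+2$ channels initialized to zero. Each head writes into its own zero channel. All logits below are independent of $x'$.

*Step 1: concentration.* Let $\xi(y')$ denote either $y'$ or $y_1'$. Let $y^0\in E$ and $\beta\ge\eta^{-3}$. Suppose that a probability density on $E$ is proportional to

$$\exp\big(-\beta|\xi(y')-\xi(y^0)|^2+O(1)\big).$$

By (F1), applied to $B(y^0,\eta/2)$, the integral of this expression is at least $c\eta^re^{-\beta\eta^2/4}$. Hence

$$\mathbb P\big(|\xi(y')-\xi(y^0)|>\eta\big)\le C\eta^{-r}e^{-3/(4\eta)}\le C\eta.\tag{4}$$

*Step 2: the first layer computes squares.* Define

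$$G(t)=\frac{\int_Ey_1'e^{ty_1'}\,dy'}{\int_Ee^{ty_1'}\,dy'}.$$

This function is smooth and bounded, and its derivative is a positive variance. It is therefore not affine, so $G''(t_0)\ne0$ for some $t_0$.

Put $\tau=\delta\eta^3/R$. For $i=1,\dots,r$, a head with logit $(t_0+\tau y_i)y_1'$ and value $y_1'$ returns $G(t_0+\tau y_i)$. By Taylor's theorem,

$$q_i(y):=\frac{2\,[\,G(t_0+\tau y_i)-G(t_0)-\tau G'(t_0)y_i\,]}{\tau^2G''(t_0)}=y_i^2+O(\tau).$$

Each $q_i$ is a linear combination of three channels, so later heads can use it as a key.

*Step 3: the second layer computes the marginal.* Use the value $\rho(z')$ and the logit

$$\eta^{-3}\Big(2y\cdot y'-\sum_iq_i(y')\Big)=-\eta^{-3}|y'-y|^2+\eta^{-3}|y|^2+O(1).$$

Since $|D|=1$, the output $\hat m(y)$ is a weighted average of values of $m_\rho$. In particular, $\delta\le\hat m\le R$. By (4),

$$\|\hat m-m_\rho\|\le\omega_\rho(\eta)+CR\eta.$$

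*Step 4: the third layer divides.* Put $\alpha=b\delta/R$ and $t_z=\alpha\rho(z)/\hat m(y)\in[0,b]$. Use the value $y_1'/\alpha$ and the logit

$$\frac{2\alpha\rho(z)\,y_1'-\hat m(y)\,q_1(y')}{\delta\eta^3}=-\frac{\hat m(y)}{\delta\eta^3}\big[(y_1'-t_z)^2-t_z^2\big]+O(1).$$

Apply (4) with $y^0=t_ze_1$ and $\xi(y')=y_1'$. The output is within $C\eta/\alpha$ of $t_z/\alpha=\rho(z)/\hat m(y)$. The projection selects this channel, and the total error is at most

$$R\delta^{-2}\|\hat m-m_\rho\|+CR\eta/\delta.$$

This gives the stated bound. The displayed queries, keys, and values use $O(r)$ nonzero weights, each bounded by a polynomial in $R/(\delta\eta)$. ∎

## Appendix C. Proofs for Section 4: Reduction to the marginal

### C.1 The information available at finite rank

**Proof of Lemma 4.1.** List the pairings $\langle v_{\ell-1},\psi_{\ell j}\rangle$ layer by layer as $a_1,\dots,a_M$. By induction, $v_\ell(z)$ is a continuous function of $z$, $\rho(z)$, and the pairings in the first $\ell$ layers. This gives $g_j$ and $F$. Continuity of $a$ follows by induction on $j$, using uniform continuity of $g_j$ on compact sets. If $W_L=0$, then $v_L$ is determined by the pairings of the last layer. ∎

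**Proof of Lemma 4.2.** Take $F$ and $g_j$ from Lemma 4.1, and fix $x^0\in D$. Define $f(y,a)=F((x^0,y),R,a)$. Let $N$ be the scheme with kernels

$$k_j(y,a)=\int_\Omega g_j(z',0,a)\,dz'+\frac1R\int_D\big[g_j((x,y),R,a)-g_j((x,y),0,a)\big]\,dx.$$

Fix $\mu\in\mathcal A$. We construct inputs with marginal $\mu$ whose features converge to $N\mu$.

*Step 1: oscillating profiles.* Put

$$t_n(x)=2\operatorname{dist}\big(n(x_1-x^0_1),\mathbb Z\big),\qquad u_{n,c}(x)=\min\{1,\ n(c-t_n(x))_+\},\qquad J_n(c)=\int_Du_{n,c}.$$

For large $n$, the function $t_n$ takes every value in $[0,1]$ on an interior ball of $D$. If $0\le c<c'\le1+1/n$, then $u_{n,c}<u_{n,c'}$ on the nonempty open part of that ball where $c-1/n<t_n<c'$. Thus $J_n$ is an increasing homeomorphism from $[0,1+1/n]$ onto $[0,1]$.

The Riemann–Lebesgue lemma for periodic functions gives

$$\int_D\varphi\,\mathbf 1_{\{t_n<c\}}\longrightarrow c\int_D\varphi\qquad\text{for }\varphi\in C(D),\ c\in[0,1].\tag{5}$$

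Since $\mathbf 1_{\{t_n<c-1/n\}}\le u_{n,c}\le\mathbf 1_{\{t_n<c\}}$, we get $J_n(c)\to c$ on $[0,1]$. By monotonicity, $J_n^{-1}(p)\to p$ for $p\in(0,1]$.

*Step 2: the inputs.* Define

$$c_n(y)=J_n^{-1}(\mu(y)/R),\qquad \rho_n(x,y)=R\,u_{n,c_n(y)}(x).$$

Then $\rho_n$ is continuous, $0\le\rho_n\le R$, and $m_{\rho_n}=\mu$. Hence $\rho_n\in K_R(\mathcal A)$.

Fix $y$ and let $p=\mu(y)/R>0$. Since $c_n(y)\to p$ and $t_n(x^0)=0$, we have $\rho_n(x^0,y)=R$ for large $n$. Moreover, $\rho_n(\cdot,y)=R\,\mathbf 1_{\{t_n<p\}}$ outside the set

$$\{x:\ |t_n(x)-p|\le|c_n(y)-p|+1/n\},$$

whose measure tends to zero by (5). Apply (5) in $x$ and dominated convergence in $y$. For every continuous $g$, this gives

$$\int_\Omega g(z,\rho_n(z))\,dz\longrightarrow\int_\Omega\Big[g(z,0)+\frac{\mu(y)}R\big(g(z,R)-g(z,0)\big)\Big]dz.\tag{6}$$

*Step 3: the limit.* Suppose that $a_i(\rho_n)\to N_i\mu$ for $i<j$. By uniform continuity, we may replace these arguments of $g_j$ by their limits. Then (6) and $\int\mu=1$ give $a_j(\rho_n)\to N_j\mu$. By induction, $a(\rho_n)\to N\mu$.

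Consequently, for every $y\in E$,

$$\Psi(\rho_n)(x^0,y)\to f(y,N\mu),\qquad \kappa_{\rho_n}(x^0,y)\to R/\mu(y).$$

The asserted inequality follows. ∎

**Proof of Lemma 4.3.** The case $M=0$ is trivial. Otherwise we use the Hobby–Rice map [10]. Let $n=2M+1$. For $w\in S^M$, split $[0,n]$ into consecutive intervals of lengths $nw_1^2,\dots,nw_{M+1}^2$. Let $\epsilon_w$ equal $\operatorname{sign}w_l$ on the $l$th interval, and put $t_j(w)=\int_{j-1}^j\epsilon_w$.

The map $w\mapsto t(w)\in[-1,1]^n$ is continuous and odd. There are at most $M$ interior breakpoints, so at least $M+1$ coordinates of $t(w)$ equal $\pm1$. Apply (F4) to $w\mapsto a(t(w))$. ∎

### C.2 Recovering a marginal

**Proof of Lemma 4.4.** Fix $(x,y)$, and let $T$ be the Taylor polynomial of degree $\underline s$ of $\rho(\cdot,y)$ at $x$. For $0<h\le1$, choose a ball $B\subset D\cap B(x,h)$ of radius $c_0h$ by (F1). On $B$ we have $|T-\rho(\cdot,y)|\le Ch^s$. Scaling and equivalence of norms on polynomials give

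$$\rho(x,y)=T(x)\le Ch^{-m}\int_B|T|\le C\big(h^{-m}m_\rho(y)+h^s\big).$$

Take $h=(m_\rho(y)/R)^{1/(m+s)}\le1$. Then $\rho(x,y)\le Cm_\rho(y)^{1-\theta}$. Divide by $m_\rho(y)$ and use $m_\rho(y)\ge\delta$. ∎

**Proof of Lemma 4.5.** Multi-indices $\gamma$ range over $|\gamma|\le\underline s$. For $b>0$ and $\chi\in[0,1]$, define the gate

$$\Gamma_b(a,\chi)=\max\{-b\chi,\ \min\{a,b\chi\}\}.$$

It is a ReLU network of bounded size, and $|\Gamma_b|\le b$. It vanishes if $\chi=0$, and it equals $a$ if $\chi=1$ and $|a|\le b$. We apply it to vectors coordinatewise.

*Step 1: local polynomials.* For $j\in\mathbb Z^d$, let $I_j=h(j+[0,1]^d)$. Put

$$\mathcal J=\{j:I_j\subset U\},\qquad \mathcal I=\{i\in\mathbb Z^d:\ |u/h-i|_\infty\le1\text{ for some }u\in U\}.$$

Both sets have $O(h^{-d})$ elements. By (F1), for small $h$ each $i\in\mathcal I$ has an index $j(i)\in\mathcal J$ with $|i-j(i)|\le C$. Define the moments

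$$c_{j\gamma}=h^{-d}\int_{I_j}g(u)\,(u/h-j)^\gamma\,du,\qquad j\in\mathcal J.$$

Write the $L^2(I_{j(i)})$ projection of $g$ onto polynomials of degree at most $\underline s$ as

$$P_i(u)=\sum_\gamma e_{i\gamma}(u/h-i)^\gamma.$$

Then $e_i=T_ic_{j(i)}$, where the matrix $T_i$ depends only on $i-j(i)$. Hence $T_i$ and $e_i$ are uniformly bounded.

The projection reproduces the Taylor polynomial at $hi$ of an extension of $g$. The Taylor remainder is $O(h^s)$ within distance $Ch$ of $hi$. Therefore

$$|P_i(u)-g(u)|\le Ch^s\qquad\text{if }u\in U,\ |u/h-i|_\infty\le1.\tag{7}$$

*Step 2: the encoder.* Let $\eta=h^{s+\lambda}$, and take $h_0$ small enough that $\eta<\frac14$. We use three kinds of ReLU networks.

- Let $\pi:\mathbb R\to[0,1]$ be continuous and piecewise linear with $O(1/h)$ pieces, with $\pi(t)=t/h-l$ on $[hl,h(l+1-\eta)]$ for every coordinate $l$ of an index in $\mathcal J$. Apply it coordinatewise.
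- Let $p_\gamma(w,t)$ approximate $wt^\gamma$ within $h^s$ for $|w|\le h^{-\lambda}$ and $t\in[0,1]^d$, as in (F3).
- Let $\chi_j:\mathbb R^d\to[0,1]$ have bounded size, equal one on $h(j+[\eta,1-\eta]^d)$, and vanish outside $I_j$. A minimum of $d$ trapezoid functions has these properties.

With $b=2h^{-\lambda}$, define

$$\mathsf{Enc}_{j\gamma}(u,w)=h^{-d}\,\Gamma_b\big(p_\gamma(w,\pi(u)),\chi_j(u)\big).$$

This function vanishes outside $I_j$. On the inner cube it equals $h^{-d}\big(w(u/h-j)^\gamma+O(h^s)\big)$. The rest of $I_j$ has measure at most $2d\eta h^d$. It contributes $O(\eta h^{-\lambda})=O(h^s)$ both to $\hat c_{j\gamma}$ and to $c_{j\gamma}$. By the hypothesis on $f$,

$$|\hat c_{j\gamma}-c_{j\gamma}|\le Ch^s.\tag{8}$$

The values $p_\gamma(w,\pi(u))$ do not depend on $j$ and are computed once, while $u$ is carried alongside. The cutoffs and gates follow, at bounded depth. The size is therefore $O(h^{-1}+\log^C(1/h)+h^{-d})=O(h^{-d})$.

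*Step 3: a partition of unity.* Let

$$\Lambda(t)=\big(1-\max\{0,t_1,\dots,t_d\}+\min\{0,t_1,\dots,t_d\}\big)_+.$$

This is a ReLU network of bounded size, supported in $[-1,1]^d$. Its value is the length of the set of $\xi\in[0,1)$ with $t+\xi(1,\dots,1)\in[0,1)^d$. Hence $\sum_{i\in\mathbb Z^d}\Lambda(t-i)=1$.

Put $\hat e_i=T_i\hat c_{j(i)}$. By (7) and (8), the entries of $\hat e_i$ are bounded by a constant $C_2$, and

$$\hat g(u):=\sum_{i\in\mathcal I}\Lambda(u/h-i)\sum_\gamma\hat e_{i\gamma}(u/h-i)^\gamma=g(u)+O(h^s)\qquad\text{on }U.\tag{9}$$

*Step 4: the decoder.* Let $\xi_i(u)=\min\{1,(3-2|u/h-i|_\infty)_+\}$. This cutoff equals one wherever $\Lambda(u/h-i)\ne0$. Split $\mathcal I$ into its $3^d$ residue classes $\nu$ modulo 3. Within each class, at most one $\xi_i(u)$ is nonzero at a given point.

A network of bounded depth and size $O(h^{-d})$ computes, for all classes $\nu$,

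$$\Lambda^\nu=\sum_{i\in\nu}\Lambda(u/h-i),\qquad t^\nu=\sum_{i\in\nu}\Gamma_1(u/h-i,\xi_i),\qquad e^\nu=\sum_{i\in\nu}\Gamma_{C_2}(\hat e_i,\xi_i).$$

If $\Lambda^\nu\ne0$, then $t^\nu=u/h-i$ and $e^\nu=\hat e_i$ for the unique active index $i\in\nu$. Thus

$$\hat g(u)=\sum_\nu\Lambda^\nu\sum_\gamma e^\nu_\gamma\,(t^\nu)^\gamma.$$

The right side is a fixed polynomial in a bounded number of bounded variables. By (F3), it can be evaluated within $h^s$ using $O(\log^C(1/h))$ further weights. This defines $\mathsf{Dec}$ with size $O(h^{-d})$, and (9) gives the error bound. ∎
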